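# Head Dominance in Long-Tailed Recognition at the Sharp Rate 1/IF, Without Assuming an Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Molahasani, Greenspan and Etemad showed that weights trained on a long-tailed dataset with imbalance factor IF lie within $\mathcal O(1/\sqrt{\mathrm{IF}})$ of the Head-only solutions, provided the Head objective is convex or satisfies a Hölder-1/2 error bound. We obtain the sharp rate $1/\mathrm{IF}$ and replace both hypotheses by an arbitrarily small generic perturbation. With plain weight decay and almost all targets or logit offsets, the rate holds for the Head logits of every definable network. It also holds for the weights of one-hidden-layer ReLU networks of any width and any number of classes. Both statements extend to all stationary points. If weight decay is centered at a small Gaussian vector, the rate holds for the optimal weights of every architecture, with an explicit constant. Some such perturbation is necessary: we construct ReLU networks with cross-entropy, hard labels and plain weight decay for which the distance is at least of order $\mathrm{IF}^{-\gamma}$, with $\gamma>0$ arbitrarily small.

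## 1 Introduction

In Long-Tailed Recognition (LTR), a few Head classes supply most of the training samples and the many Tail classes supply the rest. A model trained on such data behaves much as if it had seen the Head alone. Molahasani, Greenspan and Etemad [1] quantified this effect by bounding the distance from the trained weights to the Head-only minimizers by $\mathcal O(1/\sqrt{\mathrm{IF}})$. This bound motivates their treatment of LTR as Continual Learning (CL).

For neural networks, their theorem assumes that the Head objective grows quadratically away from its minimizers. Under that assumption, a classical perturbation argument [2] already improves the rate to $1/\mathrm{IF}$. The difficulty lies in the assumption. Error bounds of this kind have been established for linear networks and matrix factorizations [3, 4]. ReLU objectives, however, are nonsmooth, and their minimizers need not be isolated. We therefore ask: *at what rate does the Head dominate a neural network when no error bound is assumed?*

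We show that no rate holds in the worst case, while the rate $1/\mathrm{IF}$ holds generically. Our contributions are the following.

① **Plain Weight Decay:** For almost all targets or logit offsets, we prove the rate $1/\mathrm{IF}$ for the Head logits at any depth, and for the weights of networks with one piecewise-linear hidden layer (Theorem 3.3).

② **Weights at Any Depth:** With a randomly centered regularizer, we prove an explicit non-asymptotic $1/\mathrm{IF}$ bound for every locally Lipschitz loss (Theorem 3.4).

③ **Necessity of the Conditions:** The weight bound in ① loses every polynomial rate if we allow a second hidden layer or drop genericity (Theorem 3.5).

④ **Sharpness:** Every cross-entropy classifier with hard labels and an output bias has distance $\Omega(1/\mathrm{IF})$ (Proposition 3.1).

## 2 Related Work

Sensitivity theory derives the stability of minimizers from growth conditions [2, 20]. Known genericity theorems supply such conditions by perturbing the objective in parameter space, which isolates its critical points and gives no explicit constants [7, 8]. For ReLU networks, sensitivity results are available for wide two-layer models with scalar output, under constraint qualifications [6]. Theorem 3.3 perturbs only the targets or offsets, and needs no condition on the width, the inputs or the minimizers. Appendix A gives a fuller comparison and credits the techniques we use.

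## 3 Proposed Analysis

### 3.1 Training on Long-Tailed Distributions

Let $\mathcal D=\mathcal D_H\cup\mathcal D_T$ have $k$ classes, split into a Head and a Tail. A model with weights $\theta\in\mathbb R^p$ outputs logits $f_\theta(x)\in\mathbb R^k$. Throughout, the average losses $\mathcal L_H$ and $\mathcal L_T$ are nonnegative and locally Lipschitz in $\theta$. Put $\varepsilon=|\mathcal D_T|/|\mathcal D|$ and $\Delta=\mathcal L_T-\mathcal L_H$. For $\mu>0$, the Head objective and the full objective are

$$F_H(\theta)=\mathcal L_H(\theta)+\frac\mu2\|\theta-\xi\|^2,\qquad F=F_H+\varepsilon\Delta .$$

*Plain weight decay* means $\xi=0$. With $k_H$ Head classes of equal size and $k_T$ Tail classes of equal size,

$$\varepsilon=\frac{k_T}{k_H\,\mathrm{IF}+k_T}=\Theta(1/\mathrm{IF}).$$

As in [1], asymptotic statements keep $\mathcal L_H$, $\mathcal L_T$, $k_H$ and $k_T$ fixed.

We write $\theta^*$ for any minimizer of $F$, and $S_H=\arg\min F_H$. A point is *stationary* if the limiting subdifferential $\partial$ contains zero there. Every local minimizer is stationary. Let $\Sigma_H$ be the set of stationary points of $F_H$.

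Let $\mathbb B_R$ be the closed ball of radius $R$ about the origin. Comparison with $\theta=0$ shows that $\theta^*$ and $S_H$ lie in $\mathbb B_{R_0}$, where

$$R_0=2\|\xi\|+\sqrt{2\max\{\mathcal L_H(0),\mathcal L_T(0)\}/\mu}.$$

Let $G_R$ be a Lipschitz constant of $\Delta$ on $\mathbb B_{R+1}$, and let $G=G_{R_0}$.

### 3.2 Convex Case and Error Bounds: Baseline Analysis

We first record what the hypotheses of [1] give. Part (i) is the classical argument of [2, Proposition 4.32], and we claim no novelty for it.

> **Proposition 3.1.**
>
> (i) If $\operatorname{dist}(\theta^*,S_H)^2\le C\,(F_H(\theta^*)-\min F_H)$, then $\operatorname{dist}(\theta^*,S_H)\le CG\varepsilon$. For convex $\mathcal L_H$, one can take $C=2/\mu$.
>
> (ii) Suppose the loss is cross-entropy with hard labels, possibly with fixed logit offsets, and $\theta$ includes an output bias. For every $R$ there is $c>0$, independent of $\varepsilon$, such that every stationary point $\theta\in\mathbb B_R$ of $F$ satisfies $\operatorname{dist}(\theta,\Sigma_H)\ge c\,\varepsilon$.
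>
> The proof is in Appendix C.1.

Since $S_H\subset\Sigma_H$, part (ii) shows that the exponent in the weight bounds below cannot be improved.

### 3.3 Extension to Neural Networks with Plain Weight Decay

We now keep only the structural part of the nonconvex assumption in [1].

**Assumption 3.2.** The loss is cross-entropy or the squared loss, and $\xi=0$. For each Head input $x_1,\dots,x_n$, the map $\theta\mapsto f_\theta(x_i)$ is locally Lipschitz and definable in a fixed o-minimal structure containing the exponential function.

This covers ReLU, LeakyReLU, softplus and tanh networks of any size, including convolutions, skip connections and softmax attention.

Let $\Phi(\theta)$ collect the logits of the $n$ Head inputs. For cross-entropy, we center each logit vector so that it sums to zero. We index the Head loss by a parameter $u\in U$ in either of two ways.

- **Offsets.** The labels are kept, and a fixed vector $u_i$ is added to the logits of sample $i$. Here $U$ is the vector space in which $\Phi$ takes its values.
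- **Targets.** The parameter $u$ is the list of targets. Each target ranges over $\mathbb R^k$ for the squared loss, and over the open probability simplex for cross-entropy.

We call a network *shallow* if $f_\theta(x)=Wh_w(x)+b$, where $\theta=(w,W,b)$, the bias $b$ is optional, and $w\mapsto h_w(x)$ is continuous and piecewise affine. This includes dense and convolutional networks with one hidden ReLU or LeakyReLU layer.

> **Theorem 3.3.** Under Assumption 3.2, fix any Head inputs and any $\mu>0$. There is an open set of full measure in $U$ on which the following holds. The set $\Phi(\Sigma_H)$ is finite. For each $R$ with $S_H\subset\mathbb B_R$, there is a constant $C$, independent of the Tail and of IF, such that every stationary point $\theta\in\mathbb B_R$ of $F$ satisfies:
>
> (i) for every architecture,
> $$\operatorname{dist}\big(\Phi(\theta),\Phi(\Sigma_H)\big)\le C\,G_R\,\varepsilon=\mathcal O(1/\mathrm{IF});$$
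>
> (ii) for every shallow network,
> $$\operatorname{dist}(\theta,\Sigma_H)\le C\,G_R\,\varepsilon=\mathcal O(1/\mathrm{IF}).$$
>
> If $\theta$ is a global minimizer of $F$, both bounds hold with $S_H$ in place of $\Sigma_H$. The proof is in Appendix C.2.

The proof establishes two error bounds, valid for all $\theta\in\mathbb B_R$:

$$\operatorname{dist}\big(\Phi(\theta),\Phi(\Sigma_H)\big)\le C\operatorname{dist}\big(0,\partial F_H(\theta)\big)\quad\text{for every architecture},\tag{1}$$

$$\operatorname{dist}(\theta,\Sigma_H)\le C\operatorname{dist}\big(0,\partial F_H(\theta)\big)\quad\text{for shallow networks}.\tag{2}$$

Varying $u$ preserves the symmetries of the network. The set $\Sigma_H$ may therefore contain continua of split neurons, dead neurons, and neurons lying on ReLU kinks.

### 3.4 Extension to the Weights of Arbitrary Deep Networks

To control the weights at every depth, we center the regularizer at a random point. Regularizing toward a random initialization is already used in CL [15], and here its variance may be arbitrarily small. Assumption 3.2 is not needed.

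> **Theorem 3.4.** Let $\xi\sim\mathcal N(0,\sigma^2I_p)$ with $\sigma>0$, let $\delta\in(0,1)$, and put
> $$K=4p+2\sqrt{\frac{p\,\mathcal L_H(0)}{\mu\sigma^2}}.$$
> With probability at least $1-\delta$, the objective $F_H$ has a unique minimizer $\theta_H^*$ and, simultaneously for every Tail and every IF,
> $$\|\theta^*-\theta_H^*\|\le\frac{4K}{\delta\mu}\,G\,\varepsilon .$$
> The proof is in Appendix C.3.

For a cross-entropy network with $f_0=0$, we have $\mathcal L_H(0)=\log k$. The data then enter the constant only through $G$, which can be bounded in terms of $R_0$, the architecture and the largest input norm. The bound is thus uniform in the number of Head samples.

### 3.5 Necessity of the Conditions

> **Theorem 3.5.** For every integer $r\ge1$, there are two-class problems for convolutional ReLU networks with plain weight decay in which $S_H$ is a single point and
> $$\operatorname{dist}(\theta^*,S_H)=\Omega\big(\mathrm{IF}^{-1/(2^{r+1}-1)}\big).$$
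> This occurs in each of the following settings:
>
> (a) two hidden layers, $2(r+1)(r+2)$ weights, cross-entropy with hard labels, any $\mu\le1/10$, and any offset in a neighborhood of zero, including zero;
>
> (b) one hidden layer, the squared loss, any $\mu>0$, and a particular offset.
>
> The proof is in Appendix C.4.

For $r=1$, part (a) gives a network with 12 weights whose distance is $\Omega(\mathrm{IF}^{-1/3})$. Hence the error bound assumed in [1, Theorem 3.5] does not follow from ReLU activations and weight decay, and that theorem fails without it. Part (a) also shows that Theorem 3.3(ii) does not extend to two hidden layers, and that Theorem 3.4 needs $\sigma>0$. Part (b) shows that Theorem 3.3(ii) needs its exceptional set.

### 3.6 Extension to Multiple Head–Tail Partitions

Our upper bounds are stated in terms of $\varepsilon$, so they do not require equal class sizes.

> **Remark 3.6.** For partitions with $|\mathcal D^1|\ge\dots\ge|\mathcal D^m|$ and Head $\mathcal D^1$, we have $\varepsilon\le(m-1)|\mathcal D^2|/|\mathcal D^1|$. For class sizes proportional to $1,q,\dots,q^{k-1}$ with $q=\mathrm{IF}^{-1/(k-1)}$, we have
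> $$\varepsilon=\frac{q^{k_H}-q^k}{1-q^k}\le\mathrm{IF}^{-\tau},\qquad\tau=\frac{k_H}{k-1}.$$
> Substituting these estimates removes the square roots from the rates in [1, Theorem 3.7 and Remark 3.8].

Under the exponential profile, $\mathcal L_H$ itself changes with IF. The explicit constants of the convex case and of Theorem 3.4 apply to each such dataset. We do not claim this uniformity for Theorem 3.3.

**Limitations.** The constant in Theorem 3.3 is not explicit, and the theorem does not decide whether a given hard-label problem with zero offsets is exceptional. Our counterexamples share weights. The generic rate for the weights of deep fully connected ReLU networks under plain weight decay therefore remains open. The constant in Theorem 3.4 grows with $p$, so for large networks the bound is informative only at large IF.

## 4 Conclusion

Head dominance generically has order $1/\mathrm{IF}$. Under plain weight decay, this holds for the Head logits at every depth and for the weights of shallow networks. The weights of deeper networks can approach the Head solution with an arbitrarily small exponent, and a randomly centered regularizer restores the sharp rate. These results identify settings in which full-data training is a good substitute for Head-only training, as the first stage of the CL procedure in [1] permits.

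## References

[1] M. Molahasani, M. Greenspan, A. Etemad. A theoretical bridge between long-tailed recognition and continual learning. arXiv:2306.13275.

[2] J. F. Bonnans, A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[3] P. Chen, R. Jiang, P. Wang. Error bound analysis for the regularized loss of deep linear neural networks. arXiv:2502.11152.

[4] C. Josz, W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553.

[5] A. Elhishi, C. Roux, A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289.

[6] A. Mishkin, M. Pilanci. Optimal sets and solution paths of ReLU networks. ICML, 2023.

[7] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semi-algebraic optimization. *SIAM J. Optim.* 26, 2016.

[8] N. Bottman, Y. Cooper, A. Lerario. How regularization affects the geometry of loss functions. arXiv:2307.15744.

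[9] C. Fang, H. He, Q. Long, W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS* 118, 2021.

[10] W. Hong, S. Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. arXiv:2309.09725.

[11] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[12] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[13] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.

[14] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Programming Study* 14, 1981.

[15] S. Kumar, H. Marklund, B. Van Roy. Maintaining plasticity in continual learning via regenerative regularization. arXiv:2308.11958.

[16] A. D. Ioffe. A Sard theorem for tame set-valued mappings. *J. Math. Anal. Appl.* 335, 2007.

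[17] T. L. Loi. Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.* 42, 1998.

[18] O. Savin. Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* 32, 2007.

[19] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 2000.

[20] D. Klatte, B. Kummer. On Hölder calmness of minimizing sets. *Optimization*, 2021.

# Appendix

## A Related Works

### A.1 Long-Tailed Recognition

The closest work is [1], whose setting we adopt. Minority collapse [9, 10] describes how Tail classifiers merge under imbalance in models with unconstrained features. It does not bound the distance from a network's weights to the Head solutions.

### A.2 Error Bounds and Genericity

Error bounds and Kurdyka–Łojasiewicz exponents for linear networks and matrix factorizations are studied in [3, 4, 5]. Mishkin and Pilanci [6] analyze two-layer ReLU networks through a convex reformulation, which requires sufficient width.

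Drusvyatskiy, Ioffe and Lewis [7] show that a generic linear tilt gives quadratic growth at the local minimizers of a semialgebraic function. Theorem 3.4 rests on a quantitative counterpart for global minimizers that needs no definability. Their results for composite problems perturb both an offset and a tilt in parameter space, whereas Theorem 3.3 uses no tilt. Bottman, Cooper and Lerario [8] obtain Morse losses for smooth activations, using a separate generic decay coefficient for each weight.

Several of our tools are borrowed.

- Lemma C.1 is an elementary relative of Verdier regularity [17].
- Lemma C.4 parallels the dimension bound for subdifferential graphs used in [7].
- Lemma C.5 is a variant of Ioffe's Sard theorem [16].
- Appendix C.3 adapts the sliding-paraboloid form of the Alexandrov–Bakelman–Pucci argument [18].
- Appendix C.4 uses the familiar repeated-squaring system, as in [19].

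## B Notation

- $\mathcal Z$: the Euclidean space of Head logits, centered in the case of cross-entropy.
- $N=\dim\mathcal Z$. We identify $U$ with an open subset of $\mathbb R^N$.
- $\phi(Z,u)$: the smooth definable function with $\mathcal L_H(\theta)=\phi(\Phi(\theta),u)$.
- $q_\Lambda(\theta)=\langle\Lambda,\Phi(\theta)\rangle+\frac\mu2\|\theta\|^2$, for $\Lambda\in\mathcal Z$: the objective with a linearized loss.
- $\Theta(Z,\Lambda)=\{\theta:\Phi(\theta)=Z,\ 0\in\partial q_\Lambda(\theta)\}$.
- $\mathcal P=\{(Z,\Lambda):\Theta(Z,\Lambda)\ne\emptyset\}$.
- A *collar*: a set $O\times(0,\rho_0)$, where $\rho_0>0$ and the base $O\subset\mathbb R^N$ is a nonempty bounded open box.
- $a_+$: the entrywise positive part of $a$.

## C Proofs

### C.1 Proof of Proposition 3.1

*Proof Sketch.* The upper bound compares $\theta^*$ with its nearest Head minimizer. The lower bound uses stationarity in the Tail biases.

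*Proof.* (i) Let $\bar\theta\in S_H$ be nearest to $\theta^*$. Since $F(\theta^*)\le F(\bar\theta)$,

$$F_H(\theta^*)-\min F_H\le\varepsilon\big(\Delta(\bar\theta)-\Delta(\theta^*)\big)\le\varepsilon G\operatorname{dist}(\theta^*,S_H).\tag{3}$$

Combining (3) with the hypothesis gives the bound. If $\mathcal L_H$ is convex, then $F_H$ is $\mu$-strongly convex, and the hypothesis holds with $C=2/\mu$.

(ii) Let $e$ be the direction that raises each Tail-class output bias by one. Let $\pi_H(\theta)$ and $\pi_T(\theta)$ be the total predicted probability of the Tail classes, averaged over $\mathcal D_H$ and $\mathcal D_T$ respectively. The derivatives of $F_H$ and $F$ along $e$ are

$$A(\theta)=\pi_H(\theta)+\mu\langle\theta-\xi,e\rangle\qquad\text{and}\qquad A-\varepsilon(1-\pi_T+\pi_H).$$

Each equals $\langle v,e\rangle$ for every Fréchet subgradient $v$ of the corresponding objective. By continuity, the same holds for limiting subgradients.

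Hence $A=0$ on $\Sigma_H$, while $A(\theta)\ge\varepsilon\min_{\mathbb B_R}\pi_H>0$ at a stationary point $\theta\in\mathbb B_R$ of $F$. If $L$ is a Lipschitz constant of $A$ on $\mathbb B_{R+1}$, then $\operatorname{dist}(\theta,\Sigma_H)\ge\min\{1,\varepsilon L^{-1}\min_{\mathbb B_R}\pi_H\}$. ∎

### C.2 Proof of Theorem 3.3

*Proof Sketch.* If (1) failed on an open set of $u$, we could select a definable family of violating points. Differentiating their objective values in $u$ recovers their logits and gives a contradiction. For a shallow network, freezing the loss gradient leaves a piecewise quadratic problem, which has a polyhedral error bound. A dimension count lets us return from the frozen problem to $\Sigma_H$ for generic $u$.

**Subdifferential facts** [11]. Let $g$ be locally Lipschitz. Then $\partial g$ is locally bounded and has closed graph. If $h$ is $L$-Lipschitz near $\theta$, then

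$$\partial(g+h)(\theta)\subset\partial g(\theta)+\mathbb B_L.\tag{4}$$

For $\Lambda=\nabla_Z\phi(\Phi(\theta),u)$, the function $F_H-q_\Lambda$ has arbitrarily small Lipschitz constant near $\theta$. Therefore

$$\partial F_H(\theta)=\partial q_\Lambda(\theta),\qquad\Lambda=\nabla_Z\phi(\Phi(\theta),u).\tag{5}$$

**Properties of the loss.** We use two properties of $\phi$.

- **(P1)** For fixed $u$ and for $Z,Z'$ in a bounded set, $\|\nabla_u\phi(Z,u)-\nabla_u\phi(Z',u)\|\ge c\|Z-Z'\|$ for some $c>0$.
- **(P2)** For fixed $Z$, the map $u\mapsto\nabla_Z\phi(Z,u)$ is injective.

For offsets, $\phi$ is a function of $Z+u$ with positive definite Hessian on $\mathcal Z$. For targets, the mixed second derivative of $\phi$ is $-I/n$. Both properties follow in each case.

**O-minimal facts** [12]. We use definable choice, decomposition into $C^2$ cells, and the following standard facts.

- A definable map on an open set is $C^2$ outside a closed definable set with empty interior.
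- A definable function of $\rho$ has a limit in $[-\infty,\infty]$ as $\rho\downarrow0$.
- For definable subsets of $\mathbb R^N$, having empty interior, measure zero and dimension below $N$ are equivalent.
- Definable maps do not increase dimension, and $\dim(\overline A\setminus A)<\dim A$ for nonempty definable $A$.
- If $\dim A\le N$, a definable map $A\to\mathbb R^N$ has finite fibers outside a set of dimension below $N$.

We also need a consequence of these facts.

**(Collar principle.)** *If a definable set $A$ contains a segment $\{u\}\times(0,\rho_u)$ for every $u$ in a set of positive measure, then $A$ contains a collar.*

Indeed, $u\mapsto\sup\{\rho\in[0,1]:\{u\}\times(0,\rho)\subset A\}$ is definable. It is positive on an open set and continuous on a smaller one. In particular, in any finite definable partition of a collar, some part contains a collar.

**Lemma C.1.** *Let $g(u,\rho)$ be a bounded definable map on a collar. On a smaller collar, $g$ is $C^1$, each coordinate of $g$ is monotone in $\rho$, and $\partial_ug$ is bounded.*

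*Proof.* By the collar principle, we may assume that $g$ is $C^1$ and that every partial derivative of every coordinate has constant sign. Each coordinate is then bounded and monotone along every axis-parallel segment. Fubini's theorem gives

$$\sup_\rho\int_O\|\partial_ug(u,\rho)\|\,du<\infty .$$

By Fatou's lemma, there is $L$ with $\lim_{\rho\downarrow0}\|\partial_ug(u,\rho)\|<L$ for all $u$ in a set of positive measure. Apply the collar principle to $\{\|\partial_ug\|<L\}$. ∎

**Lemma C.2.** *Let $t\mapsto\theta(t)$ be definable on an open subset of $\mathbb R^m$, and let $Z=\Phi\circ\theta$. Outside a closed definable set with empty interior, $\theta$ and $Z$ are $C^2$ and*

$$\langle v,d\theta\rangle=\langle\Lambda,dZ\rangle+\mu\langle\theta,d\theta\rangle\quad\text{for all }\Lambda\in\mathcal Z,\ v\in\partial q_\Lambda(\theta(t)).\tag{6}$$

*Proof.* Let $\Phi_s$ be the coordinates of $\Phi$ in an orthonormal basis, and let $\partial^\circ$ denote the Clarke subdifferential. By [13, Corollary 9], for each $s$ there is a finite partition of $\mathbb R^p$ into definable $C^1$ manifolds with the following property. On each manifold, $\Phi_s$ is $C^1$, and every element of $\partial^\circ\Phi_s$ projects onto the gradient of the restriction.

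Discard the boundaries of the preimages of these manifolds, and the points near which $\theta$ or $Z$ is not $C^2$. Near any remaining $t$, the map $\theta$ stays in one manifold for each $s$. Hence $\langle v_s,d\theta\rangle=dZ_s$ for every $v_s\in\partial^\circ\Phi_s(\theta(t))$. The sum rule $\partial q_\Lambda(\theta)\subset\mu\theta+\sum_s\Lambda_s\,\partial^\circ\Phi_s(\theta)$ gives (6). ∎

**Lemma C.3.** *The set of $u$ for which (1) fails on some ball is definable and has dimension below $N$.*

*Proof.* The set is given by a first-order formula, so it is definable. Suppose it has positive measure. Then, for some integer $R$, (1) fails on $\mathbb B_R$ for every $u$ in an open box. For these $u$, define

$$\omega(u,\rho)=\max\big\{\operatorname{dist}(\Phi(\theta),\Phi(\Sigma_H)):\ \theta\in\mathbb B_R,\ \operatorname{dist}(0,\partial F_H(\theta))\le\rho\big\},$$

where $F_H$ and $\Sigma_H$ depend on $u$. The distance being maximized is bounded on $\mathbb B_R$. Failure of (1) therefore implies that the compact feasible set is nonempty for every $\rho>0$, and that $\limsup_{\rho\downarrow0}\omega/\rho=\infty$. By definability,

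$$\omega(u,\rho)/\rho\to\infty\qquad(\rho\downarrow0).\tag{7}$$

Choose definably a maximizer $\theta(u,\rho)$ and a subgradient $v(u,\rho)\in\partial F_H(\theta(u,\rho))$ with $\|v\|\le\rho$. The limit $\theta(u,0)=\lim_{\rho\downarrow0}\theta(u,\rho)$ exists and lies in $\Sigma_H$. For $\rho\ge0$, put

$$Z=\Phi(\theta),\qquad g=\phi(Z,u)+\tfrac\mu2\|\theta\|^2,\qquad\Gamma=(\nabla_u\phi)(Z,u).$$

Shrink the collar so that the conclusions of Lemma C.1 hold for $\theta$, and so that (6) holds both for $\theta$ on the collar and for $\theta(\cdot,0)$ on its base. By (5) and (6),

$$dg=\langle\Gamma,du\rangle+\langle v,d\theta\rangle\ \text{ on the collar},\qquad\nabla_ug(u,0)=\Gamma(u,0).\tag{8}$$

The coordinates of $\theta(u,\cdot)$ are monotone, so this curve has length at most $2Rp$. Integrating (8) in $\rho$ shows that

$$h(u,\rho)=\frac{g(u,\rho)-g(u,0)}{\rho}$$

satisfies $|h|\le2Rp$. By Lemma C.1, $\nabla_uh$ is bounded on a smaller collar. The $u$-components of (8) now give

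$$\Gamma(u,\rho)-\Gamma(u,0)=\rho\,\nabla_uh-(\partial_u\theta)^\top v=\mathcal O(\rho).$$

Fix $u$ in the base. By (P1), $\omega(u,\rho)\le\|Z(u,\rho)-Z(u,0)\|=\mathcal O(\rho)$, contradicting (7). ∎

**Lemma C.4.** $\dim\mathcal P\le N$.

*Proof.* Let $m=\dim\mathcal P$. Parametrize a cell of dimension $m$ by a definable $C^2$ immersion $t\mapsto(Z(t),\Lambda(t))$, and choose $\theta(t)\in\Theta(Z(t),\Lambda(t))$ definably. On an open set, (6) with $v=0$ gives

$$\langle\Lambda,dZ\rangle=-d\big(\tfrac\mu2\|\theta\|^2\big).$$

Taking the exterior derivative yields $\sum_sd\Lambda_s\wedge dZ_s=0$. The tangent space of the cell is thus isotropic for the standard symplectic form on $\mathcal Z\times\mathcal Z$. Hence $m\le N$. ∎

Call $\zeta\in\mathcal P$ *calm* if for every $R$ there is $C$ such that

$$\operatorname{dist}(\theta,\Theta(\zeta))\le C\|\zeta'-\zeta\|\quad\text{for all }\zeta'\in\mathcal P,\ \theta\in\Theta(\zeta')\cap\mathbb B_R.\tag{9}$$

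**Lemma C.5.** *The points of $\mathcal P$ that are not calm form a definable set of dimension below $N$.*

*Proof.* Definability is again clear. If the dimension were $N$, then for some integer $R$, (9) would fail throughout a $C^2$ cell $M$ of dimension $N$. By Lemma C.4, $M\cap\overline{\mathcal P\setminus M}$ has dimension below $N$. So $\mathcal P$ coincides with $M$ near some point of $M$.

The left side of (9) is bounded on $\mathbb B_R$, so its validity depends only on $\zeta'$ near $\zeta$. After a definable bi-Lipschitz change of coordinates, we may therefore assume that $\mathcal P$ is an open box in $\mathbb R^N$ on which (9) fails everywhere.

Let $\omega(\zeta,\rho)$ be the supremum of $\operatorname{dist}(\theta,\Theta(\zeta))$ over $\|\zeta'-\zeta\|\le\rho$ and $\theta\in\Theta(\zeta')\cap\mathbb B_R$. As in (7), $\omega/\rho\to\infty$. Choose definably $s(\zeta,\rho)$ and $\theta(\zeta,\rho)$ such that

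$$\|s\|\le\rho,\qquad\theta\in\Theta(\zeta+s)\cap\mathbb B_R,\qquad\operatorname{dist}(\theta,\Theta(\zeta))\ge\omega/2 .$$

By Lemma C.1, on some collar $s$ is continuous and $\theta$ is $L$-Lipschitz in $\zeta$, with $L$ independent of $\rho$.

Fix $\zeta$ in the base and take $\rho$ small. The map $\tilde\zeta\mapsto\zeta-s(\tilde\zeta,\rho)$ sends the closed ball of radius $\rho$ about $\zeta$ into itself. By Brouwer's theorem it has a fixed point $\tilde\zeta$. Then $\theta(\tilde\zeta,\rho)\in\Theta(\zeta)$, so

$$\omega(\zeta,\rho)/2\le\|\theta(\zeta,\rho)-\theta(\tilde\zeta,\rho)\|\le L\rho .$$

This contradicts $\omega/\rho\to\infty$. ∎

**Lemma C.6.** *For a shallow network and each $\Lambda$, there are $C,\rho_1>0$ such that, whenever $v\in\partial q_\Lambda(\theta)$ and $\|v\|\le\rho_1$, some stationary point of $q_\Lambda$ lies within $C\|v\|$ of $\theta$.*

*Proof.* Finitely many polyhedra $Q_j$ cover $\mathbb R^p$, and on each of them $q_\Lambda$ equals a quadratic polynomial $g_j$. The Fréchet subdifferential of $q_\Lambda$ at $\theta$ is

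$$\bigcap_{j:\,\theta\in Q_j}\big(\nabla g_j(\theta)+N_{Q_j}(\theta)\big),$$

where $N_{Q_j}$ is the normal cone. On each relatively open face of the arrangement of the defining hyperplanes, the index set and the normal cones are constant. The graph of the Fréchet subdifferential is therefore a finite union of sets given by weak and strict linear inequalities. Its closure, which is the graph of $\partial q_\Lambda$, is a finite union of polyhedra.

Robinson's theorem [14] states that a set-valued map $S$ with such a graph satisfies $S(v)\subset S(0)+\mathbb B_{C\|v\|}$ for all small $v$. Apply it to $S=(\partial q_\Lambda)^{-1}$. ∎

*Proof of Theorem 3.3.*

**The generic set.** By (P2), each $(Z,\Lambda)\in\mathcal P$ satisfies $\Lambda=\nabla_Z\phi(Z,u)$ for at most one $u$. This defines a definable map $\chi$ from a subset of $\mathcal P$ to $U$. By (5),

$$\chi^{-1}(u)=\{(Z,\nabla_Z\phi(Z,u)):Z\in\Phi(\Sigma_H)\},$$

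and $\Theta(\zeta)\subset\Sigma_H$ for every $\zeta\in\chi^{-1}(u)$.

Remove from $U$ the closures of three sets: the set in Lemma C.3, the set of $u$ with an infinite fiber, and the image under $\chi$ of the points that are not calm. By Lemmas C.3–C.5, each has dimension below $N$. Fix any remaining $u$. Then (1) holds on every ball, $\Phi(\Sigma_H)$ is finite, and every point of $\chi^{-1}(u)$ is calm.

**The error bound (2).** Let the network be shallow, let $\theta\in\mathbb B_R$, and put $\rho=\operatorname{dist}(0,\partial F_H(\theta))$. It suffices to treat small $\rho$. The constants below are uniform in $\theta$ because $\chi^{-1}(u)$ is finite.

By (1), some $(\bar Z,\bar\Lambda)\in\chi^{-1}(u)$ satisfies $\|\Phi(\theta)-\bar Z\|=\mathcal O(\rho)$. Hence $\Lambda=\nabla_Z\phi(\Phi(\theta),u)$ is within $\mathcal O(\rho)$ of $\bar\Lambda$. By (4) and (5), $\operatorname{dist}(0,\partial q_{\bar\Lambda}(\theta))=\mathcal O(\rho)$.

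Lemma C.6 gives a stationary point $\theta'\in\mathbb B_{R+1}$ of $q_{\bar\Lambda}$ with $\|\theta'-\theta\|=\mathcal O(\rho)$. Thus $\theta'\in\Theta(\Phi(\theta'),\bar\Lambda)$ and $\|\Phi(\theta')-\bar Z\|=\mathcal O(\rho)$. By calmness, $\theta'$ is within $\mathcal O(\rho)$ of $\Theta(\bar Z,\bar\Lambda)\subset\Sigma_H$. This proves (2).

**Stationary points.** If $\theta\in\mathbb B_R$ and $0\in\partial F(\theta)$, then (4) gives $\operatorname{dist}(0,\partial F_H(\theta))\le G_R\varepsilon$. Parts (i) and (ii) follow from (1) and (2).

**Global minimizers.** The function $F_H$ takes finitely many values on $\Sigma_H$ [13, Corollary 9]. Hence $\Sigma_H\setminus S_H$ is closed, and it is separated from the compact set $S_H$. The finite sets $\Phi(S_H)$ and $\Phi(\Sigma_H)\setminus\Phi(S_H)$ are also separated.

As in (3), a minimizer $\theta\in\mathbb B_R$ of $F$ satisfies $F_H(\theta)-\min F_H\le2RG_R\varepsilon$. By compactness, there is $\eta>0$, independent of the Tail, such that $G_R\varepsilon\le\eta$ forces the nearest points in (i) and (ii) to lie in $\Phi(S_H)$ and $S_H$. If $G_R\varepsilon>\eta$, the bounds hold after enlarging $C$, since the distances are bounded on $\mathbb B_R$. ∎

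### C.3 Proof of Theorem 3.4

*Proof Sketch.* We construct a set of centers $\xi$ for which $F_H$ has global quadratic growth. This set maps onto $\mathbb R^p$ by a 1-Lipschitz map that moves points only slightly. It must therefore have large Gaussian measure.

*Proof.* Put $\kappa=\delta/(2K)\le1/8$. For $w\in\mathbb R^p$, let $X(w)$ be the nonempty set of minimizers of the coercive function

$$H_w(\theta)=\mathcal L_H(\theta)+\frac{(1-\kappa)\mu}{2}\|\theta\|^2-\mu\langle w,\theta\rangle .$$

Let $\mathcal A=\{w+\kappa x:w\in\mathbb R^p,\ x\in X(w)\}$. If $\xi=w+\kappa x\in\mathcal A$, expanding the squares gives

$$F_H(\theta)=H_w(\theta)+\frac{\kappa\mu}2\|\theta-x\|^2+\text{const}.$$

Thus $F_H(\theta)-F_H(x)\ge\frac{\kappa\mu}2\|\theta-x\|^2$ for all $\theta$. Proposition 3.1(i) then gives the claimed bound, with $C=2/(\kappa\mu)=4K/(\delta\mu)$. The set $\mathcal A$ does not depend on the Tail or on $\varepsilon$. It remains to show that $\Pr(\xi\in\mathcal A)\ge1-\delta$.

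For $x\in X(w)$ and $x'\in X(w')$, adding the two optimality inequalities gives $\langle w-w',x-x'\rangle\ge0$. Consequently,

$$\|(w+\kappa x)-(w'+\kappa x')\|\ge\|w-w'\|.$$

So $J(w+\kappa x)=w$ is a well-defined 1-Lipschitz map from $\mathcal A$ onto $\mathbb R^p$. The same inequality and the continuity of $\mathcal L_H$ show that $\mathcal A$ is closed. A 1-Lipschitz map does not increase Lebesgue measure, so every Borel function $g\ge0$ satisfies

$$\int_{\mathbb R^p}g(w)\,dw\le\int_{\mathcal A}g(J\xi)\,d\xi.\tag{10}$$

From $H_w(x)\le H_w(0)$ we get $\frac14\|x\|^2\le\mathcal L_H(0)/\mu+\|w\|\|x\|$. Hence

$$\|x\|\le h(w):=4\|w\|+2\sqrt{\mathcal L_H(0)/\mu}.$$

Apply (10) with $g(w)=(2\pi\sigma^2)^{-p/2}\exp\big(-(\|w\|+\kappa h(w))^2/(2\sigma^2)\big)$. Then $g(J\xi)$ is at most the Gaussian density at $\xi$. For $w\sim\mathcal N(0,\sigma^2I_p)$, we have $\mathbb E\|w\|^2=\sigma^2p$ and $\mathbb Eh^2\le\sigma^2K^2/p$. Using $e^{-t}\ge1-t$ and the Cauchy–Schwarz inequality,

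$$\Pr(\xi\in\mathcal A)\ge\mathbb E\exp\Big(-\frac{2\kappa h\|w\|+\kappa^2h^2}{2\sigma^2}\Big)\ge1-\kappa K-\frac{\kappa^2K^2}{2p}\ge1-\delta .\qquad∎$$

### C.4 Proof of Theorem 3.5

*Proof Sketch.* We choose Head inputs that make optimality equivalent to a chain of squaring equations. The chain has a unique solution, but it is almost satisfied along a curve. One Tail sample rewards motion along that curve to first order.

*Proof.* Put $\nu=2^{r+1}$ and index $\mathbb R^{r+1}$ by $0,\dots,r$. The only nonnegative unit vector satisfying

$$a_i^2=a_0a_{i+1}\quad(1\le i<r),\qquad a_r^2=0\tag{11}$$

is $e_0$. For $t\ge0$, let $\hat a(t)$ be the unit vector in the direction of $(1,t,t^2,t^4,\dots,t^{2^{r-1}})$. It satisfies every equation in (11) except the last, and

$$\hat a_r^4\le t^\nu,\qquad\hat a_0=1+\mathcal O(t^2),\qquad\hat a_1=t+\mathcal O(t^2).$$

In each setting, we will show that $S_H=\{\bar\theta\}$ and construct a curve $\theta(t)$ of constant norm. For small $t\ge0$ and constants $C_1,c_1>0$, it will satisfy

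$$F_H(\theta(t))\le F_H(\bar\theta)+C_1t^\nu,\qquad\Delta(\theta(t))\le\Delta(\bar\theta)-c_1t.\tag{12}$$

This suffices, because then

$$-\varepsilon G\|\theta^*-\bar\theta\|\le F(\theta^*)-F(\bar\theta)\le C_1t^\nu-c_1\varepsilon t .$$

Taking $t=(c_1\varepsilon/(2C_1))^{1/(\nu-1)}$ gives $\|\theta^*-\bar\theta\|\ge c_1t/(2G)=\Omega(\varepsilon^{1/(\nu-1)})$.

**Setting (a).** Inputs are arrays $x_{ijl}$, where $i,j\in\{0,\dots,r\}$ and $l$ ranges over pairs of such indices. The network applies two filters $a,b\in\mathbb R^{r+1}$ to non-overlapping patches, followed by a linear layer $W$ with rows $W_1,W_2$:

$$h_l(x)=\Big(\sum_jb_j\Big(\sum_ia_ix_{ijl}\Big)_+\Big)_+,\qquad f_\theta(x)=Wh(x).$$

Let $\mathcal M$ be the space of symmetric matrices $z$ with $z_{ii}=z_{0,i+1}$ for $1\le i<r$ and $z_{rr}=0$. The orthogonal projection $\Pi$ onto $\mathcal M$ averages entries within groups and sets the entry $(r,r)$ to zero. Its matrix is therefore nonnegative. The Head consists of copies of one sample, $x_{ijl}=\Pi_{l,(i,j)}$, with label 1 and a common offset.

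*The Head minimizer.* On this input, $0\le h\le\Pi(a_+b_+^\top)$ entrywise, and $h=\Pi(ab^\top)$ when $a,b\ge0$. Hence $\|h\|\le\|a\|\|b\|$. For nonzero $a$ and $b$, equality holds exactly when $a,b\ge0$ and $ab^\top\in\mathcal M$. By symmetry and (11), this means that both are positive multiples of $e_0$.

Write $\|\theta\|^2=3s^2$. The margin $m=\langle W_1-W_2,h\rangle$ satisfies

$$m\le\sqrt2\,\|W\|_F\|a\|\|b\|\le\sqrt2\,s^3 .$$

For $s>0$, the value $\sqrt2s^3$ is attained exactly at $a=b=se_0$, $W_1=-W_2=\frac s{\sqrt2}e_{(0,0)}$.

Let $\beta$ be the difference of the two logit offsets, and assume $|\beta|\le1$. With $\psi(m)=\log(1+e^{-m})$, the minimum of $F_H$ on the sphere $\|\theta\|^2=3s^2$ is

$$g(s)=\psi(\sqrt2s^3+\beta)+\tfrac32\mu s^2 .$$

For $\mu\le1/10$, convexity of $\psi$ gives $g(0)-g(1)\ge\psi(1)-\psi(1+\sqrt2)-0.15>0$. So every minimizer of $g$ is positive.

The positive critical points of $g$ solve $\sqrt2s/(1+e^{\sqrt2s^3+\beta})=\mu$. The left side is strictly log-concave, so there are at most two of them. Two minimizers would have a third critical point between them. Thus $g$ has a unique minimizer $s>0$, and $S_H=\{\bar\theta\}$.

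*The curve.* Set $a=b=s\hat a(t)$. Then $h=aa^\top-a_r^2e_{(r,r)}$ and $\|h\|^2=s^4(1-\hat a_r^4)$. Set $W_1=-W_2=\frac s{\sqrt2}h/\|h\|$. The norm of $\theta(t)$ is constant, and the Head margin is $\sqrt2s^3(1-\mathcal O(t^\nu))$. So $F_H$ and $\mathcal L_H$ change by $\mathcal O(t^\nu)$.

The Tail sample has label 2. Its only nonzero entries are $x'_{0,0,(0,0)}=1$ and $x'_{1,0,(0,0)}=-1$. Along the curve, its first logit exceeds its second by

$$m'=\sqrt2\,s\,\frac{a_0^2}{\|h\|}\,b_0(a_0-a_1)=\sqrt2s^3\big(1-t+\mathcal O(t^2)\big).$$

Since $\mathcal L_T=\log(1+e^{m'})$, (12) follows.

**Setting (b).** Inputs are square matrices of size $r+1$, and $f_\theta(x)=W(x^\top a)_+$, where $W$ has rows $b$ and $b'$. Let $E_{ij}$ denote the matrix units. The Head has $n=r+1$ inputs:

$$X_0=I,\qquad X_i=I-E_{ii}+E_{0,i+1}\quad(1\le i<r),\qquad X_r=I-E_{rr}.$$

All have target $(1,0)$, and the loss is half the squared error. The offset is $(-n\mu,0)$ for $X_0$ and zero for the other inputs. Completing squares gives

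$$F_H=\text{const}+\frac1{2n}\sum_{i=0}^r\|f_\theta(X_i)-(1,0)\|^2+\frac\mu2\big(\|b-a_+\|^2+\|a-a_+\|^2+\|b'\|^2\big).$$

All the squares vanish exactly when $b'=0$, $a=b\ge0$, $\|a\|=1$ and (11) holds. Thus $S_H$ is the single point with $a=b=e_0$ and $b'=0$.

Along the curve $a=b=\hat a(t)$, $b'=0$, both $F_H$ and $\mathcal L_H$ increase by $\hat a_r^4/(2n)\le t^\nu$. The Tail sample is $E_{00}-E_{10}$, with target $(0,1)$. Its loss along the curve is

$$\tfrac12\big(\hat a_0^2(\hat a_0-\hat a_1)^2+1\big)=1-t+\mathcal O(t^2).$$

This gives (12) and completes the proof. ∎
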